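# The Worst-Case Price of Sound Manifold Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized manifold smoothing shapes Gaussian noise with a local covariance, so that the noise follows the data. Its guarantee keeps that covariance frozen and covers a flat ellipsoid. We determine how much noise is needed to certify a single classifier along the manifold itself.

Fix a confidence threshold, and require a black-box certificate of radius $r$ to be valid at every point of an $m$-dimensional manifold of reach at least $\tau$ in $\mathbb R^d$, where $m\ge3$. Allow any zero-mean log-concave noise, with arbitrary dependence on the input. In the worst case over manifolds, the least mean squared perturbation is

$$\Theta\big(mr^2+d\,r^2\min\{1,\,mr^2/\tau^2\}\big).$$

The ambient dimension therefore cannot be removed by any choice of covariances. Tangent Gaussian noise with an explicit eigenvalue floor attains this rate. When $r\sqrt m/\tau$ is small, a scheme that resamples a sufficiently dense training set needs only $O(mr^2)$, which is optimal among all schemes.

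The obstruction also occurs for a fixed object that moves across a periodic image. As the image grows, log-concave noise that certifies all one-pixel shifts must, at some position, distort the image asymptotically as much as erasing the object.

## 1 Introduction

Randomized smoothing certifies a prediction by showing that nearby inputs produce similar noise distributions (Lecuyer et al., 2019; Cohen et al., 2019). To certify radius $r$ in $\mathbb R^d$, isotropic smoothing adds noise of squared norm about $dr^2$. If only variations along an $m$-dimensional data manifold matter, one would hope to pay $mr^2$.

Niazi et al. (2026) pursue this goal with Randomized Manifold Smoothing, which takes the noise covariance from the nearest neighbors of the input $x$. They show that the certified ellipsoid approaches a tangent ellipsoid on manifolds of positive reach, and they report large empirical gains.

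Two gaps separate their certificate from robustness to natural variation. The ellipsoid is flat, while the data are curved. The guarantee also concerns the classifier that keeps the covariance of $x$, while a deployed system that receives $z$ uses the covariance of $z$. This leads to our question:

> *How much noise does one smoothed classifier need in order to be certified along the whole data manifold, and can shaping the noise make that amount independent of the ambient dimension?*

We call such a scheme **sound**, and we call its mean squared perturbation its **energy**. The confidence threshold is fixed throughout. Our contributions are:

- **The minimax energy of shaped noise.** For $m\ge3$ we determine the worst-case energy of centered log-concave noise, with constants independent of $m,d,r,\tau$. It grows linearly in $d$. The class includes Gaussian noise with any covariance field, linear images of Laplace noise, and uniform noise on any centered convex body.

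- **Two ways around the bound.** Letting the mean move reduces the dependence on $d$ to $\log^4d$, for fixed $m\ge3$ and small $r\log d/\tau$. Dropping log-concavity removes the dependence, for small $r\sqrt m/\tau$. Both rates are tight.

- **Translations on a pixel grid.** Niazi et al. leave the treatment of moving objects open. For every finitely supported object on a large periodic grid, we find the energy that centered log-concave noise needs to certify one-pixel shifts. It is bounded for signals, $d^{1-o(1)}$ for images, and of order $d$ for volumes.

The lower bounds that involve $d$ share one mechanism. Each ambient direction needs noise somewhere on the manifold, and soundness limits how much the covariance can change in one step. Switching a direction off elsewhere then behaves like imposing a voltage drop across an electrical network. In dimension three and above, effective resistances are bounded, so most directions can never be switched off.

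## 2 Related Work

**Fixed noise.** Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) prove dimension barriers for one noise distribution that must certify a full $\ell_p$ ball. Pfrommer et al. (2023) reduce the dimension by a global linear projection. We allow a different distribution at each input and restrict the perturbations to the data.

**Input-dependent noise.** Alfarra et al. (2022) and Eiras et al. (2022) optimize the noise for each input. The closest lower bound is due to Súkeník et al. (2022). They show that two isotropic Gaussians support a certificate only if their scales agree within a factor $1+O(d^{-1/2})$. This leaves room for manifold smoothing, where only about $m$ directions need to change at a time. Sun et al. (2025) obtain valid certificates from locally constant variances.

**Noise supported on the data.** Transformation smoothing randomizes the parameters of a known family (Fischer et al., 2020; Li et al., 2021). Chang et al. (2026) use heat diffusion on a known manifold for privacy. Our resampling scheme is a localized form of denoised smoothing (Salman et al., 2020).

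**Differential privacy.** Nikolov and Tang (2023) characterize the best fixed Gaussian covariance for a given domain and prove its near-optimality for unbiased mean estimation. Gaucher et al. (2026) show that an unknown covariance forces dimension-dependent error. Our lower bounds hold even when the manifold is known exactly.

**Summary.** The earlier smoothing bounds treat one distribution or one pair of inputs. We combine the constraints from all nearby pairs on a manifold, and we match the resulting bounds.

## 3 Sound Manifold Smoothing

### 3.1 Notation

A *scheme* on $\mathcal M\subset\mathbb R^d$ is a family $K=(K_x)_{x\in\mathcal M}$ of probability measures on $\mathbb R^d$. It turns a base classifier $f$ into the classifier $x\mapsto\arg\max_c K_x(f=c)$. We write $\mu_x$ and $\Sigma_x$ for the mean and covariance of $K_x$. Its energy is

$$\mathcal E_x=\mathbb E_{Y\sim K_x}\|Y-x\|^2=\|\mu_x-x\|^2+\operatorname{tr}\Sigma_x .$$

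Niazi et al. equalize this quantity in their matched baselines. A scheme is *centered* if $\mu_x=x$ for all $x$. It is *log-concave* if every $K_x$ is log-concave, possibly on an affine subspace.

Let $\mathfrak M(m,d,\tau)$ be the class of compact $m$-dimensional $C^2$ submanifolds of $\mathbb R^d$, without boundary and with reach at least $\tau$. Let $P_x$ be the orthogonal projection onto $T_x\mathcal M$.

We fix a confidence threshold $p\in(1/2,1)$. Positive constants $c,C$ depend only on $p$ unless stated otherwise. Constants $c_m,C_m$ may also depend on $m$.

### 3.2 Soundness and overlap

A threat model is a symmetric relation $\sim$ on $\mathcal M$. On manifolds, $x\sim z$ means $\|x-z\|\le r$. A scheme is *sound at $x$* if, for every Borel set $A$ and every $z\sim x$,

$$K_x(A)\ge p\quad\Longrightarrow\quad K_z(A)>\tfrac12 .$$

In words, a vote of at least $p$ at $x$ certifies the allowed variations of $x$, whatever the base classifier. The scheme is *sound* if it is sound at every point. In terms of total variation,

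$$\mathrm{TV}(K_x,K_z)<p-\tfrac12\ \ \forall z\sim x\quad\Longrightarrow\quad\text{sound at }x\quad\Longrightarrow\quad \mathrm{TV}(K_x,K_z)\le p\ \ \forall z\sim x. \tag{1}$$

The second implication holds because each set $A$ has $K_x(A)<p$ or $K_z(A)>1/2$.

The *minimax energy* of a class of schemes is

$$\sup_{\mathcal M\in\mathfrak M(m,d,\tau)}\ \inf_K\ \sup_{x\in\mathcal M}\mathcal E_x,$$

where $K$ ranges over the sound schemes on $\mathcal M$ in that class.

## 4 Main Results

### 4.1 Shaping the noise

*How much can the best covariance field save?*

**Theorem 4.1 (Centered log-concave noise).** *Let $3\le m<d$ and $r,\tau>0$, and set*

$$\mathcal E^\star=mr^2+d\,r^2\min\{1,\,mr^2/\tau^2\}.$$

*(i) There is a smooth connected $\mathcal M\in\mathfrak M(m,d,\tau)$ on which every sound, centered, log-concave scheme has $\mathcal E_x\ge c\,\mathcal E^\star$ at every point $x$.*

*(ii) Every $\mathcal M\in\mathfrak M(m,d,\tau)$ has a sound Gaussian scheme $\mathcal N(x,\Sigma_x)$ with energy at most $C\mathcal E^\star$. Put $B=2/(p-\frac12)$. If $mr^2\ge\tau^2$, take $\Sigma_x=B^2r^2I$. Otherwise take*

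$$\Sigma_x=B^2r^2\,\widehat P_x+\frac{B^4mr^4}{\tau^2}\,I, \tag{2}$$

*where $\widehat P_x$ is any rank-$m$ orthogonal projection with $\|\widehat P_x-P_x\|_{\rm op}\le r/\tau$.*

On the manifold in (i), a fraction of order $\min\{1,mr^2/\tau^2\}$ of the isotropic energy remains, however large $d$ is. Part (ii) shows that sufficiently accurate local PCA, combined with the eigenvalue floor in (2), is already minimax optimal. The estimate $\widehat P_x$ need not be continuous in $x$.

When $m$ is at least logarithmic in $d$, a weaker bound follows from soundness at a single input. It therefore applies to frozen covariances as well.

**Proposition 4.2 (One input).** *Let $3m\le d\le m2^m$ and $r,\tau>0$. There are $\mathcal M\in\mathfrak M(m,d,\tau)$ and $x\in\mathcal M$ such that every centered log-concave scheme that is sound at $x$ has $\mathcal E_x\ge c\,d\,r^2\min\{1,r^2/\tau^2\}$.*

### 4.2 Moving the mean

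*Does it help to preprocess the input before adding noise?*

**Theorem 4.3 (Arbitrary means).** *Let $3\le m<d$ and $r\log d\le c_m\tau$. Up to factors depending on $m$ and $p$, the minimax energy of log-concave schemes is*

$$r^2+\frac{r^4\log^4d}{\tau^2}.$$

*Gaussian schemes attain this rate.*

### 4.3 Resampling neighbors

*Can another kind of noise reach the intrinsic cost $mr^2$?*

Let $\mathcal D\subset\mathcal M$ be a training set with a point within distance $\varepsilon$ of every point of $\mathcal M$. Let $\mathcal C$ be a maximal $\varepsilon$-separated subset of $\mathcal D$. Given an input $w$, *neighbor resampling* draws $Z\sim\mathcal N(0,I)$ and returns the point of $\mathcal C\cap B(w,7\varepsilon)$ nearest to $w+\sigma Z$. Its outputs are training points, and its energy is at most $49\varepsilon^2$.

**Theorem 4.4 (Unrestricted noise).** *Let $1\le m<d$.*

*(i) Let $\mathcal M\in\mathfrak M(m,d,\tau)$, $0<\eta<1/4$, and $\sigma\sqrt{2m+\log(1/\eta)}\le\varepsilon\le\tau/32$. Suppose neighbor resampling gives $K_x(A)\ge q>\frac12+2\eta$ at some $x\in\mathcal M$. Then $K_z(A)>\frac12$ for every $z\in\mathbb R^d$ with*

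$$\|z-x\|<\min\Big\{\varepsilon,\ \sigma\big(\Phi^{-1}(q-\eta)-\Phi^{-1}(\tfrac12+\eta)\big)\Big\},$$

*where $\Phi$ is the standard normal distribution function.*

*(ii) If $r\sqrt m\le c\tau$, the minimax energy of all schemes is $\Theta(mr^2)$. The same holds for the class of all centered schemes.*

> **Takeaway.** For $m\ge3$ and small radii, the linear worst-case cost in $d$ comes from requiring the noise to be both centered and log-concave.

### 4.4 Objects moving on a pixel grid

*Does the obstruction occur in ordinary data?*

Fix a finitely supported object $\phi:\mathbb Z^m\to\mathbb R$ with $\|\phi\|_2=1$. Place it on the periodic grid $\mathbb Z_n^m$, which has $d=n^m$ pixels. The data are the translates $x_a=\phi(\cdot-a)$. The threat model consists of the one-pixel shifts $x_a\sim x_{a\pm e_i}$.

**Theorem 4.5 (One-pixel shifts).** *Let $n\to\infty$, with constants depending on $\phi$, $m$ and $p$.*

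*(i) The infimum of $\max_a\mathcal E_{x_a}$ over sound, centered, log-concave schemes is*

| signals, $m=1$ | images, $m=2$ | volumes, $m\ge3$ |
|:-:|:-:|:-:|
| $\Theta(1)$ | $d\,\exp\big(-\Theta(\sqrt{\log d})\big)$ | $\Theta(d)$ |

*(ii) For $m\ge2$, the infimum over sound log-concave schemes with arbitrary means tends to $1$. This is the energy of always returning the blank image.*

This effect is global. A frozen covariance proportional to $\sum_{z\sim x}(z-x)(z-x)^\top$ is sound at the single input $x$ and has bounded energy.

A uniformly random shift in $\{-b,\dots,b\}^m$ is sound everywhere once $1/(2b+1)<p-\frac12$. Its energy is at most $m^2b^2\max_i\|x_{e_i}-x_0\|^2$, which is small for a slowly varying object.

> **Takeaway.** On a large image, no Gaussian scheme can follow a moving object with both valid certificates and small distortion.

## 5 Discussion and Conclusion

**Discussion.** The convergence theory of Niazi et al. concerns the accuracy of the estimated ellipsoid. Theorem 4.1 identifies a cost that remains under perfect estimation. It also gives the eigenvalue floor a geometric meaning: the floor pays for the rotation of the tangent space between nearby inputs.

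**Limitations.** We bound perturbation energy for black-box certificates. We do not bound the accuracy of a particular network. The hard manifold in Theorem 4.1 depends on $r$, and its size grows with $d$. We do not determine the log-concave minimax rates for $m\le2$, or the sharp dependence on $m$ in Theorem 4.3. Neighbor resampling assumes a dense, noiseless sample, whose size is exponential in $m$. The extension from Gaussian to log-concave lower bounds uses a theorem from a recent preprint (Letwin, 2026). The Gaussian case does not need it.

**Summary.** For $m\ge3$, bounds on dimension and reach do not give sound, dimension-free smoothing with centered log-concave noise. For small $r\sqrt m/\tau$, neighbor resampling does give it.

## References

- Alfarra, Bibi, Torr, Ghanem. Data dependent randomized smoothing. UAI, 2022.
- Blum, Dick, Manoj, Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
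- Boedihardjo, Xie. Mixture and separation of log-concave measures. arXiv:2607.17368, 2026.
- Boissonnat, Lieutier, Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. J. Appl. Comput. Topol., 2019.
- Chandra, Raghavan, Ruzzo, Smolensky, Tiwari. The electrical resistance of a graph captures its commute and cover times. Comput. Complexity, 1996.
- Chang, Jiang, Mostajeran, Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.
- Cohen, Rosenfeld, Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- Devroye, Mehrabian, Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
- Eiras et al. ANCER: Anisotropic certification via sample-wise volume maximization. TMLR, 2022.
- Federer. Curvature measures. Trans. AMS, 1959.
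- Fischer, Baader, Vechev. Certified defense to image transformations via randomized smoothing. NeurIPS, 2020.
- Gaucher, Linder, Smith, Ullman, Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
- Kumar, Levine, Goldstein, Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.
- Lecuyer, Atlidakis, Geambasu, Hsu, Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
- Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
- Levin, Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- Li et al. TSS: Transformation-specific smoothing for robustness certification. CCS, 2021.
- Lovász, Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
- Niazi, Anani, Schiele, Fischer. Randomized manifold smoothing for formal robustness to semantic perturbations. arXiv:2611.36126, 2026.
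- Nikolov, Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.
- Pfrommer, Anderson, Sojoudi. Projected randomized smoothing for certified adversarial robustness. arXiv:2309.13794, 2023.
- Salman, Sun, Yang, Kapoor, Kolter. Denoised smoothing: A provable defense for pretrained classifiers. NeurIPS, 2020.
- Súkeník, Kuvshinov, Günnemann. Intriguing properties of input-dependent randomized smoothing. ICML, 2022.
- Sun, Mao, Vechev. Dual randomized smoothing: Beyond global noise variance. arXiv:2512.01782, 2025.
- Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.

## Overview of the Appendix

Section A.1 states a general lower bound and the known facts that we use. Section A.2 proves this bound and derives the results of Section 4.

## A Discussion on Theory

### A.1 Outline of the commute-time bound

For a finite connected graph $G$, let $T(G)$ be its number of edges times its largest effective resistance. This is half the largest commute time of simple random walk (Chandra et al., 1996). A single vertex has $T(G)=0$.

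Given a scheme, call a pair $x,z$ *overlapping* if $\mathrm{TV}(K_x,K_z)\le p$. By (1), soundness at $x$ makes $x$ overlap with every $z\sim x$.

**Theorem A.1 (Commute-time bound).** *Let $K$ be a log-concave scheme on any set $\mathcal M\subset\mathbb R^d$. Let $G$ be a finite connected graph on points of $\mathcal M$ whose edges are overlapping pairs. For $j=1,\dots,J$, let $x_j$ be a vertex of $G$, and let $z_j\in\mathcal M$ overlap with it. Suppose that the Gram determinant of the vectors $v_j=\mu_{z_j}-\mu_{x_j}$ is at least $s^{2J}$, where $s>0$.*

*If $q\in\mathcal M$ is joined to $G$ by a chain of $t\ge0$ overlapping pairs, then the $J$ largest eigenvalues of $\Sigma_q$ have geometric mean at least*

$$c\,s^2\exp\!\Big(-C\,\frac{\sqrt{T(G)}+t}{\sqrt J}\Big).$$

*In particular, $\operatorname{tr}\Sigma_q$ is at least $J$ times this quantity.*

Thus, if the commute time is comparable to the number of independent directions, every vertex carries noise in about that many directions.

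We use four known facts.

**(F1) Reach.** A compact $C^2$ submanifold has reach at least $\tau$ if and only if $\|(I-P_x)(z-x)\|\le\|z-x\|^2/(2\tau)$ for all its points $x,z$ (Federer, 1959, Thm. 4.18). In that case $\|P_x-P_z\|_{\rm op}\le\|x-z\|/\tau$ (Boissonnat et al., 2019, Cor. 3).

**(F2) Log-concavity.** A log-concave density on $\mathbb R$ with standard deviation $b$ is at most $1/b$ (Lovász and Vempala, 2007, Lemma 5.5). If $X$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}(X^\top HX)\le8\|H\|_F^2$ for symmetric $H$ (Letwin, 2026, Thm. 1.2). For Gaussian $X$, this variance equals $2\|H\|_F^2$.

**(F3) Resistance.** Every function $h$ on a connected graph satisfies

$$(h(a)-h(b))^2\le R_{\rm eff}(a,b)\sum_{\text{edges }xz}(h(x)-h(z))^2.$$

In the grid $\{1,\dots,n\}^m$, with or without periodic boundary, all effective resistances are $O(\log n)$ for $m=2$ and $O_m(1)$ for $m\ge3$ (Chandra et al., 1996; Levin and Peres, 2017, Chs. 9–10).

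**(F4) Gaussian overlap.** Let $s_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Pinsker's inequality gives

$$4\,\mathrm{TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu+\Delta,\Sigma')\big)^2\le\Delta^\top\Sigma^{-1}\Delta+\sum_i(s_i-1-\log s_i).$$

### A.2 Detailed proofs

#### A.2.1 Overlap controls the covariance

The first lemma is classical for Gaussians (see Devroye et al., 2018). See also Boedihardjo and Xie (2026) on separating log-concave laws.

**Lemma A.2.** *Let $\nu,\nu'$ be log-concave laws with positive definite covariances $\Sigma,\Sigma'$ and mean difference $\Delta$. If $\mathrm{TV}(\nu,\nu')\le p$, then*

$$\Delta^\top\Sigma^{-1}\Delta\le C,\qquad\big\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\big\|_F\le C .$$

*Proof.* After an affine change of variables, $\nu$ has mean zero and covariance $I$, and $\nu'$ has mean $\Delta$ and covariance $S$.

Consider a direction in which the two standard deviations are $a\le b$. Put $u=\sqrt{2/(1-p)}$. The interval of half-length $ua$ about the mean of the narrower marginal has mass at least $(1+p)/2$ under that marginal. By (F2), it has mass at most $2ua/b$ under the other. Hence $b/a\le\kappa:=4u/(1-p)$, and so $\kappa^{-2}I\preceq S\preceq\kappa^2I$.

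The common part $\nu\wedge\nu'$ has mass at least $1-p$. Compare the means of a function $g$ under $\nu$ and $\nu'$ with its mean under the normalized common part. Cauchy–Schwarz gives

$$|\mathbb E_\nu g-\mathbb E_{\nu'}g|\le\frac{\operatorname{sd}_\nu(g)+\operatorname{sd}_{\nu'}(g)}{\sqrt{1-p}}. \tag{3}$$

Linear functions give $\|\Delta\|\le(1+\kappa)/\sqrt{1-p}$.

Now take $g(y)=y^\top Hy$ with $H=S-I$. Then

$$\mathbb E_{\nu'}g-\mathbb E_\nu g=\|H\|_F^2+\Delta^\top H\Delta\ge\|H\|_F^2-\|\Delta\|^2\|H\|_F .$$

By (F2), $\operatorname{sd}_\nu(g)\le\sqrt8\|H\|_F$ and $\operatorname{sd}_{\nu'}(g)\le(\sqrt8\kappa^2+2\kappa\|\Delta\|)\|H\|_F$. So (3) yields $\|H\|_F\le C$. Finally, $|\log\lambda|\le\kappa^2|\lambda-1|$ for $\lambda\ge\kappa^{-2}$. ∎

#### A.2.2 Scalar potentials for a covariance field

Covariances at different points need not commute. We therefore pass to scalar coordinates. Fix linearly independent vectors $v_1,\dots,v_J$, and let $W$ be the matrix with these columns. For $\Sigma\succ0$ define

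$$h_j(\Sigma)=\log\min\big\{w^\top\Sigma^{-1}w:\ w\in v_j+\operatorname{span}(v_1,\dots,v_{j-1})\big\}.$$

Gram–Schmidt orthogonalization in the inner product $\Sigma^{-1}$ gives

$$\sum_jh_j(\Sigma)=\log\det(W^\top\Sigma^{-1}W). \tag{4}$$

The next lemma is the classical contraction property of the Iwasawa projection. We include its proof.

**Lemma A.3.** *For $\Sigma,\Sigma'\succ0$,*

$$\sum_j\big(h_j(\Sigma)-h_j(\Sigma')\big)^2\le\big\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\big\|_F^2 .$$

*Proof.* Let $H$ be the matrix logarithm on the right. The path $A_u=\Sigma^{-1/2}e^{-uH}\Sigma^{-1/2}$, $0\le u\le1$, joins $\Sigma^{-1}$ to $\Sigma'^{-1}$.

The minimizers $w_j(u)$ are the Gram–Schmidt vectors for $A_u$. They are smooth in $u$ and mutually $A_u$-orthogonal. The derivative $w_j'(u)$ lies in $\operatorname{span}(v_1,\dots,v_{j-1})$, so it is $A_u$-orthogonal to $w_j(u)$. Therefore

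$$\frac{d}{du}h_j(A_u^{-1})=\frac{w_j^\top A_u'w_j}{w_j^\top A_uw_j}=-\xi_j^\top H\xi_j,$$

where $\xi_j$ is the unit vector along $e^{-uH/2}\Sigma^{-1/2}w_j$. The $\xi_j$ are orthonormal, so $\sum_j(\xi_j^\top H\xi_j)^2\le\|H\|_F^2$. Integrating over $u$ finishes the proof. ∎

#### A.2.3 Proof of the commute-time bound

Convolving every $K_x$ with $\mathcal N(0,\delta I)$ preserves log-concavity, means and overlap. Since we can let $\delta\to0$ at the end, we may assume that all covariances are positive definite.

Write $h_j(x)=h_j(\Sigma_x)$. Lemma A.2 gives

$$h_j(x_j)\le\log\big(v_j^\top\Sigma_{x_j}^{-1}v_j\big)\le C.$$

Lemmas A.2 and A.3 give, for every overlapping pair $x,z$,

$$\sum_j(h_j(x)-h_j(z))^2\le C. \tag{5}$$

Let $o$ be the vertex of $G$ at which the chain from $q$ ends. Apply (F3) to each $h_j$, sum over $j$, and use (5) on each edge. This gives

$$\sum_j\big(h_j(o)-h_j(x_j)\big)^2\le C\,T(G).$$

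By (5), each step of the chain changes $\sum_jh_j$ by at most $C\sqrt J$. Cauchy–Schwarz and (4) now give

$$\log\det(W^\top\Sigma_q^{-1}W)\le CJ+C\sqrt J\,\big(\sqrt{T(G)}+t\big).$$

Let $\lambda_1,\dots,\lambda_J$ be the largest eigenvalues of $\Sigma_q$. By Cauchy interlacing,

$$\det(W^\top\Sigma_q^{-1}W)\ge\frac{\det(W^\top W)}{\lambda_1\cdots\lambda_J}\ge\frac{s^{2J}}{\lambda_1\cdots\lambda_J}.$$

The last two displays bound the geometric mean. The trace bound follows from the arithmetic–geometric mean inequality. This proves Theorem A.1. ∎

#### A.2.4 The hard manifolds

Fix $\ell>0$ and a finite $5\ell$-separated set of *sites* $\Lambda\subset\mathbb R^m$. Near each site, we tilt a flat region into $m$ new coordinates.

**The base.** Fix a smooth closed convex plane curve that has curvature at most $1$, contains $[-1,1]\times\{0\}$, and is symmetric about the vertical axis. Revolve it about that axis in $\mathbb R^{m+1}$, and dilate by

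$$R=4\tau+5\ell+\max_{a\in\Lambda\cup\{0\}}\|a\|.$$

The result is a smooth convex hypersurface $\mathcal S$. It contains the flat disc of radius $R$ in $\mathbb R^m\times\{0\}$, and its geodesic diameter is at most an absolute constant times $R$. By Blaschke's rolling theorem, each of its points lies on an inner ball of radius $R$. Hence its reach is at least $R\ge4\tau$.

**The tilts.** Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define $\psi:\mathbb R^{m+1}\to\mathbb R^m$ by $\psi(u)=\chi(\|u\|)(u_1,\dots,u_m)$. Its first and second derivatives have operator norm at most an absolute constant $C_0\ge1$. Set

$$\theta=\frac{\min\{1,\ell/\tau\}}{2C_0},\qquad F(u)=\Big(\theta\ell\,\psi\big(\tfrac{u-a}{\ell}\big)\Big)_{a\in\Lambda},\qquad\iota(u)=(u,F(u)),\qquad\mathcal M=\iota(\mathcal S).$$

This manifold fits in $\mathbb R^d$ whenever $m+1+m|\Lambda|\le d$. The blocks of $F$ have disjoint supports, so $\|DF\|_{\rm op}\le\frac12$ and $\|D^2F\|_{\rm op}\le\frac1{2\tau}$. In particular, $\iota$ is $2$-Lipschitz. Writing $e_{a,i}$ for the new coordinate vectors, we have

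$$F(a+\lambda e_i)=\theta\lambda\,e_{a,i}\qquad(0\le\lambda\le\ell,\ i\le m). \tag{6}$$

**The reach.** Let $u,v\in\mathcal S$, and let $\xi$ be the projection of $v-u$ onto $T_u\mathcal S$. By (F1), $\|v-u-\xi\|\le\|v-u\|^2/(8\tau)$. Taylor's formula gives

$$\|\iota(v)-\iota(u)-D\iota(u)\xi\|\le\Big(\frac32\cdot\frac1{8\tau}+\frac1{4\tau}\Big)\|v-u\|^2\le\frac{\|\iota(v)-\iota(u)\|^2}{2\tau}.$$

The vector $D\iota(u)\xi$ is tangent to $\mathcal M$. So $\mathcal M\in\mathfrak M(m,d,\tau)$ by (F1).

**The lattice instance.** Suppose $m\ge3$, $d\ge3m$ and $\ell\ge r$. Take

$$n=\lfloor(d/m-2)^{1/3}\rfloor,\qquad\Lambda=5\ell\,\{1,\dots,n\}^3\subset\mathbb R^3\subset\mathbb R^m .$$

Then $\mathcal M$ fits in $\mathbb R^d$, and $mn^3\ge d/24$.

Put $L=\lceil2\ell/r\rceil$. For each site $a$ and each $i\le3$, cut the segment $[a,a+5\ell e_i]$ into $5L$ equal edges. Let $G$ be the image of the resulting graph under $\iota$. Adjacent vertices of $G$ are within distance $r$.

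The graph $G$ has $15Ln^3$ edges. It is a three-dimensional grid with each edge replaced by a path of length $5L$, together with pendant paths of the same length. By (F3) and the series law, its effective resistances are $O(L)$. Thus

$$T(G)\le Cn^3L^2 . \tag{7}$$

#### A.2.5 Lower bounds for centered noise

*Proof of Theorem 4.1(i).* Take $\ell=r\sqrt m$. Use the lattice instance if $d\ge3m$, and use $\Lambda=\emptyset$ otherwise.

We first prove $\mathcal E_x\ge cmr^2$ at every point $x=\iota(u)$. Let $\xi_1,\dots,\xi_m$ be an orthonormal basis of $T_u\mathcal S$. Start at $u+\frac r4\xi_i$ and move along the inward normal at $u$. Since $R\ge r$, we meet the inner ball within distance $r/16$. On the way we cross $\mathcal S$ at a point $u_i$ with $\|u_i-u\|\le r/2$.

Then $\iota(u_i)\sim x$, and the vectors $\iota(u_i)-x$ project orthogonally to $\frac r4\xi_i$. Theorem A.1, with a single vertex, $J=m$ and $s=r/4$, gives the claim.

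If $d<3m$ or $\tau>r\sqrt d$, then $\mathcal E^\star\le4mr^2$ and we are done. Otherwise, apply Theorem A.1 to $G$ and to the $J=mn^3$ pairs

$$\big(\iota(a),\ \iota(a+\tfrac r2e_i)\big),\qquad a\in\Lambda,\ i\le m.$$

By (6), their differences project to the orthogonal vectors $\frac{\theta r}2e_{a,i}$. We may therefore take $s=\theta r/2$.

Since $L\le3\sqrt m$, (7) gives $T(G)\le CJ$. Every point $q\in\mathcal M$ is joined to $G$ by a chain of length

$$t\le CR/r\le C(\tau/r+n\sqrt m)\le C\sqrt J,$$

where we used $\tau/r\le\sqrt d\le\sqrt{24J}$. Consequently,

$$\operatorname{tr}\Sigma_q\ge cJ\theta^2r^2\ge c\,d\,r^2\min\{1,mr^2/\tau^2\}.\qquad∎$$

*Proof of Proposition 4.2.* Take $\ell=r/22$. By a volume comparison, a maximal $5\ell$-separated subset of the ball $B(0,10\ell)\subset\mathbb R^m$ has at least $2^m$ points. Choose one that contains $0$. Let $\Lambda$ consist of $\lfloor d/m\rfloor-2$ of its points, including $0$.

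Put $x=\iota(0)$. Each point $\iota(a+\ell e_i)$ is within distance $22\ell=r$ of $x$. By (6), Theorem A.1 applies with the single vertex $x$, with $J=m|\Lambda|\ge d/4$, and with $s=\theta\ell$. ∎

#### A.2.6 The eigenvalue floor

*Proof of Theorem 4.1(ii).* The isotropic case follows directly from (F4) and (1).

For (2), write $\Sigma_x=B^2r^2(\widehat P_x+\beta^2I)$ with $\beta=B\sqrt m\,r/\tau$. Let $z\sim x$ and $\Delta=z-x$. By (F1),

$$\|\widehat P_x-\widehat P_z\|_{\rm op}\le\frac{3r}\tau,\qquad\|(I-\widehat P_x)\Delta\|\le\frac{3r^2}{2\tau}.$$

The two covariances have equal determinants. The sum in (F4) is therefore

$$\operatorname{tr}\big(\Sigma_x^{-1}(\Sigma_z-\Sigma_x)\big)=\frac{\|(I-\widehat P_z)\widehat P_x\|_F^2}{\beta^2(1+\beta^2)}\le\frac{9mr^2}{\tau^2\beta^2}=\frac9{B^2}.$$

Also $\Delta^\top\Sigma_x^{-1}\Delta\le B^{-2}+\frac{9}{4m}B^{-4}\le4B^{-2}$. Hence

$$\mathrm{TV}(K_x,K_z)\le\frac{\sqrt{13}}{2B}<p-\frac12,$$

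and the scheme is sound. Its energy is $B^2mr^2+B^4dmr^4/\tau^2$. ∎

#### A.2.7 Unrestricted noise

We first record a packing bound. Let $x\in\mathcal M$, $\rho\le\tau/4$ and $y,y'\in\mathcal M\cap B(x,\rho)$. By (F1),

$$\|(I-P_x)(y-y')\|\le\Big(\frac{\|y-y'\|}{2\tau}+\frac{\|x-y\|}\tau\Big)\|y-y'\|\le\tfrac12\|y-y'\|.$$

So $P_x$ shrinks these distances by at most a factor of two. Comparing volumes in $T_x\mathcal M$ shows that

$$\text{an }\varepsilon\text{-separated subset of }\mathcal M\cap B(x,\rho)\text{ has at most }(1+4\rho/\varepsilon)^m\text{ points.} \tag{8}$$

*Proof of Theorem 4.4(i).* Let $\|z-x\|\le\varepsilon$ and $U=\mathcal C\cap B(x,8\varepsilon)$. This set contains the candidates of both $x$ and $z$, and $|U|\le33^m$ by (8). For $w\in\{x,z\}$, let $K_w^U$ be the law of the point of $U$ nearest to $w+\sigma Z$.

Some $y_0\in\mathcal C$ is within $3\varepsilon$ of $w$. A point $y\in U$ with $\|y-w\|>7\varepsilon$ is closer than $y_0$ to $w+\sigma Z$ with probability

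$$\Phi\Big(-\frac{\|y-w\|^2-\|y_0-w\|^2}{2\sigma\|y-y_0\|}\Big)\le\Phi(-2\varepsilon/\sigma)\le e^{-4m}\eta^2 .$$

Since $33<e^4$, a union bound gives $\mathrm{TV}(K_w,K_w^U)\le\eta$.

The laws $K_x^U$ and $K_z^U$ are images of two isotropic Gaussians under the same map. The Neyman–Pearson bound of Cohen et al. (2019) therefore gives

$$K_z(A)\ge\Phi\big(\Phi^{-1}(q-\eta)-\|z-x\|/\sigma\big)-\eta .$$

This exceeds $1/2$ in the stated range. ∎

*Proof of Theorem 4.4(ii).* For the upper bound, take

$$\eta=\tfrac15(p-\tfrac12),\qquad\sigma=r/\eta,\qquad\varepsilon=\sigma\sqrt{2m+\log(1/\eta)},$$

and any $\varepsilon$-dense set $\mathcal D$. The hypothesis ensures $r\le\varepsilon\le\tau/32$. The preceding proof gives $\mathrm{TV}(K_x,K_z)\le r/\sigma+2\eta=3\eta$ for $x\sim z$. The energy is at most $49\varepsilon^2\le Cmr^2$.

To center the scheme, mix $K_x$ with an atom of weight $\eta$ at $x-\frac{1-\eta}\eta(\mu_x-x)$. The energy is then at most $49\varepsilon^2/\eta$, and the total variation is at most $4\eta<p-\frac12$.

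The lower bound is a coordinatewise argument in the style of Blum et al. (2020). Take $\Lambda=\emptyset$ and $\ell=r\sqrt m$, so that $\mathcal M$ contains the cube $\{0,r\}^m$. For vertices $x$ and $z=x+re_i$, integration against $K_x\wedge K_z$ gives

$$\mathbb E_{K_x}(Y_i-x_i)^2+\mathbb E_{K_z}(Y_i-z_i)^2\ge(1-p)r^2/2 .$$

Average over these pairs and sum over $i$. Some vertex then has energy at least $(1-p)mr^2/4$. This lower bound holds for all $r$ and $\tau$. ∎

#### A.2.8 Arbitrary means

*Proof of Theorem 4.3, lower bound.* The term $r^2$ follows from the cube argument. It absorbs the other term when $d$ is bounded in terms of $m$ and $p$, so we may assume that $d$ is large.

Use the lattice instance with $\ell=\gamma r\log d$, where $\gamma=\gamma(p)\le1$ is chosen below. Then $r\le\ell\le\tau$. Put $\zeta=\theta\ell=\ell^2/(2C_0\tau)$ and $N=n^3$. Suppose that a sound log-concave scheme has energy at most $\zeta^2/64$ everywhere. Then $\|\mu_x-x\|\le\zeta/8$ for all $x$.

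Let $w_a=\mu_{\iota(a+\ell e_1)}-\mu_{\iota(a)}$, and let $\Pi$ be the projection onto the span of the $N$ vectors $e_{a,1}$. By (6), $\|\Pi w_a-\zeta e_{a,1}\|\le\zeta/4$.

Let $U$ be any subspace of dimension at most $N/2$. Then $\sum_a\operatorname{dist}(e_{a,1},\Pi U)^2\ge N/2$. Some site therefore satisfies

$$\operatorname{dist}(w_a,U)\ge\operatorname{dist}(\Pi w_a,\Pi U)\ge\zeta\big(2^{-1/2}-\tfrac14\big)\ge\zeta/3 .$$

The vector $w_a$ is a sum of $L$ increments of $\mu$ along edges of $G$. One of these increments is at distance at least $s=\zeta/(3L)$ from $U$.

Choosing increments one at a time gives $J=\lceil N/2\rceil$ of them with Gram determinant at least $s^{2J}$. At any vertex $q$, Theorem A.1 and (7) give

$$\operatorname{tr}\Sigma_q\ge cN\zeta^2L^{-2}e^{-CL}.$$

Since $L\le3\gamma\log d$, we can fix $\gamma$ so that $e^{-CL}\ge d^{-1/2}$. As $N\ge d/(24m)$, the trace exceeds $\zeta^2$ for large $d$. This is a contradiction. The minimax energy is therefore at least $\zeta^2/64\ge c\,r^4\log^4d/\tau^2$. ∎

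*Proof of Theorem 4.3, upper bound.* Let $B\ge1$ be large in terms of $m$ and $p$, and put $\ell=Br\log d$. For small $c_m$ we have $r\le\ell\le\tau/16$.

Let $\mathcal C$ be a maximal $\ell$-separated subset of $\mathcal M$. By (8), a ball of radius $4\ell$ centered on $\mathcal M$ contains at most $17^m$ of its points. For $y\in\mathcal C$ define

$$\omega_y(x)=\min\big\{1,(2-\|x-y\|/\ell)_+\big\},\qquad\alpha_y=\frac{\omega_y}{\sum_{y'}\omega_{y'}},\qquad\pi_y(x)=y+P_y(x-y).$$

The denominator is at least $1$ on $\mathcal M$. Let $\Pi_y$ be the projection onto the span of all $y'-y$ and all $T_{y'}\mathcal M$ with $y'\in\mathcal C\cap B(y,4\ell)$. Its rank is at most $C_m$. Take the Gaussian scheme with

$$\mu_x=\sum_y\alpha_y(x)\pi_y(x),\qquad\Sigma_x=\frac{B^2r^2}d\Big(I+\sum_y\big(d^{\,\omega_y(x)}-1\big)\Pi_y\Big).$$

By (F1), $\|\mu_x-x\|\le2\ell^2/\tau$. Also $\operatorname{tr}\Sigma_x\le C_mB^2r^2$. The energy is thus of the required order. To check soundness, we use that for each $y$,

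$$\Sigma_x\succeq B^2r^2d^{\,\omega_y(x)-1}\,\Pi_y . \tag{9}$$

Let $z\sim x$. Only points $y$ within $3\ell$ of $x$ contribute to either Gaussian. We have

$$\Delta=\mu_z-\mu_x=\sum_y\alpha_y(z)P_y(z-x)+\sum_y\big(\alpha_y(z)-\alpha_y(x)\big)\big(\pi_y(x)-x\big).$$

Here $\sum_y|\alpha_y(z)-\alpha_y(x)|\le C_mr/\ell$ and $\|\pi_y(x)-x\|\le\ell$. So $\|\Delta\|\le C_mr$.

Choose $y_0\in\mathcal C$ within $\ell$ of $x$. Then $\omega_{y_0}(x)=1$, and $\Delta$ lies in the range of $\Pi_{y_0}$. By (9), $\Delta^\top\Sigma_x^{-1}\Delta\le C_m/B^2$.

Finally, $|\omega_y(z)-\omega_y(x)|\le1/(B\log d)$, which gives

$$|d^{\,\omega_y(z)}-d^{\,\omega_y(x)}|\le\tfrac2B\,d^{\,\omega_y(x)}.$$

By (9), the matrix $\Sigma_x^{-1/2}(\Sigma_z-\Sigma_x)\Sigma_x^{-1/2}$ is a sum of at most $17^m$ matrices, each of rank at most $C_m$ and operator norm at most $2/B$. Its Frobenius norm is at most $C_m/B$. For large $B$, (F4) gives $\mathrm{TV}(K_x,K_z)\le C_m/B<p-\frac12$. ∎

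#### A.2.9 The moving object

In this section, constants may depend on $\phi$, $m$ and $p$. We write $\mu_a,\Sigma_a$ for the mean and covariance at $x_a$, and $|j|$ for the $\ell_\infty$ distance from $j$ to $0$ on the grid. Choose an integer $w\ge2$ such that $\phi$ is supported in $\{|j|<w/2\}$.

Let $G$ be the graph of one-pixel shifts. By (F3), $T(G)\le Cd\log d$ for $m=2$, and $T(G)\le Cd$ for $m\ge3$.

*Proof of Theorem 4.5(i).* The differences $x_{a+e_1}-x_a$ have the same nonzero length. For $a$ on a subgrid of spacing $3w$, at least $cd$ of them have disjoint supports. Theorem A.1 gives the lower bounds for $m\ge2$. For $m=1$, use a single vertex and a single difference.

For the upper bounds, take $K_{x_a}=\mathcal N\big(x_a,\,B^2\operatorname{diag}(e^{-h(j-a)})_j\big)$. We require that $h$ vanish on $\{|j|\le w\}$ and that

$$\sum_j\big(h(j+e_i)-h(j)\big)^2\le B^{-2}\qquad\text{for each }i. \tag{10}$$

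Since $e^u-1-u\le u^2$ for $|u|\le1$, (F4) bounds the total variation between neighbors by $\sqrt5/(2B)$. The scheme is therefore sound for large $B$. Its energy is $B^2\sum_je^{-h(j)}$.

With a small constant $\gamma>0$, each of the following choices satisfies (10).

- For $m=1$, take $h(j)=\gamma(|j|^{1/3}-w^{1/3})_+$. The sum in (10) is at most $C\gamma^2\sum_{u\ge1}u^{-4/3}$, and the energy is $O(1)$.
- For $m=2$, take $h(j)=\gamma\log_+(|j|/w)/\sqrt{\log n}$. The sum in (10) is at most $C\gamma^2(\log n)^{-1}\sum_{u\le n}u^{-1}$, and the energy is $O(n^2e^{-\gamma\sqrt{\log n}})$.
- For $m\ge3$, take $h=0$. The energy is $B^2d$. ∎

*Proof of Theorem 4.5(ii).* The constant scheme $\delta_0$ is sound and log-concave, and its energy is $1$.

Fix $\eta\in(0,1)$. Suppose that a sound log-concave scheme has energy at most $1-\eta$ everywhere. Then $\|\mu_a\|\le2$ and $\langle\mu_a,x_a\rangle\ge\eta/2$. Choose an integer $M>(16/\eta)^2$, and put

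$$\delta=\Big(\frac{\eta}{8\|\phi\|_1}\Big)^2,\qquad s=\frac\eta{8Mw}.$$

We claim that, for large $n$ and every subspace $U$ of dimension at most $\delta d$, some edge increment of $\mu$ is at distance more than $s$ from $U$.

Let $Q$ be the projection onto $U^\perp$, and let $\mathbb E_a$ denote the average over the grid. Young's convolution inequality gives $\sum_a\langle u,x_a\rangle^2\le\|\phi\|_1^2$ for unit vectors $u$. Summing over an orthonormal basis of $U$ gives $\mathbb E_a\|(I-Q)x_a\|\le\|\phi\|_1\sqrt\delta=\eta/8$. Hence

$$\mathbb E_a\langle Q\mu_a,x_a\rangle\ge\eta/4 . \tag{11}$$

Suppose that every edge increment is within $s$ of $U$. Put $a_i=a+iwe_1$ for $1\le i\le M$. For large $n$, the vectors $x_{a_i}$ are orthonormal. Also $\|Q(\mu_{a_i}-\mu_a)\|\le sMw=\eta/8$. By translation invariance of the average,

$$\mathbb E_a\langle Q\mu_a,x_a\rangle=\mathbb E_a\frac1M\sum_i\langle Q\mu_{a_i},x_{a_i}\rangle\le\frac\eta8+\mathbb E_a\Big\langle Q\mu_a,\frac1M\sum_ix_{a_i}\Big\rangle\le\frac\eta8+\frac2{\sqrt M}<\frac\eta4 .$$

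This contradicts (11) and proves the claim.

Choosing increments one at a time gives $J\ge\delta d$ of them with Gram determinant at least $s^{2J}$. Theorem A.1 then yields

$$\operatorname{tr}\Sigma_a\ge c\,d\,e^{-C\sqrt{\log d}},$$

with constants that also depend on $\eta$. The right side exceeds $1$ for large $n$, which contradicts the assumed energy bound. Since $\eta$ was arbitrary, the infimum tends to $1$. ∎
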